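# Hessian matrix spectral bounds at sublinear cost per codelist line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse eigenvalue arithmetic of Schulze Darup and Mönnigmann encloses the spectrum of $\nabla^2\varphi(x)$ on a hyperrectangle in $\mathbb R^n$ with $\mathcal O(n)\,N$ operations, where $N$ is the length of the codelist of $\varphi$. Forming the whole interval Hessian has the same order of cost. This paper asks whether the factor $n$ is necessary. We show that, for every codelist and every hyperrectangle, a randomized algorithm reproduces the enclosure up to any fixed fraction of its width with a factor $\sqrt n$ in place of $n$, up to logarithms. For Gershgorin's bounds on the interval Hessian, a polylogarithmic factor suffices. For expression trees, the eigenvalue arithmetic can be evaluated exactly and deterministically with $\mathcal O(N\log N)$ operations. For general codelists, exact evaluation with a factor $n^{1-\gamma}$, $\gamma>0$, would refute the Orthogonal Vectors hypothesis. The exponent $1/2$ is optimal for the class of estimators we use.

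## 1. Introduction

We study the cost of bounding Hessian spectra on hyperrectangles. Let $\varphi:\mathcal U\subseteq\mathbb R^n\to\mathbb R$ be a twice continuously differentiable function given by a codelist with $N=N(\varphi)$ operations, and let $\mathcal B=[x_1]\times\dots\times[x_n]\subset\mathcal U$. The task is:

$$
\text{Find an interval that contains all eigenvalues of }\nabla^2\varphi(x)\text{ for all }x\in\mathcal B.\tag{1.1}
$$

Global optimization methods such as $\alpha$BB [2] use such intervals to recognize convexity and to build convex underestimators. They solve (1.1) for one codelist and many hyperrectangles, so the cost per hyperrectangle matters.

The classical approach applies Gershgorin's criterion, or a more expensive one, to an interval Hessian [2, 7]. With the backward mode of automatic differentiation, this matrix costs $\mathcal O(n)\,N$ operations. Mönnigmann's *direct method* [11] propagates eigenvalue bounds through the codelist and forms no matrix. Schulze Darup and Mönnigmann [14] tightened it by exploiting sparsity. Neither approach always gives better bounds than the other [13, 14]. The direct method needs the interval gradient of every codelist line, however, and so it also costs $\mathcal O(n)\,N$ operations.

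This raises the question whether these spectral bounds are any cheaper than the interval Hessian itself. Savings are known in special situations. Sparse derivative matrices can be compressed [6], and a matrix-free power iteration is available for polynomial networks [1]. If $\mathcal B$ is a single point, Krylov methods [10] and sketches [15] apply, because a directional derivative is linear in the direction. An *interval* directional derivative is not linear. To our knowledge, the factor $n$ has not been reduced for general codelists and hyperrectangles.

Table 1.1 summarizes our answer.

*Table 1.1. Operations per hyperrectangle, divided by $N$. The previous bound is $\mathcal O(n)$ in every row. Here $\varepsilon$ is the relative accuracy, $\delta$ is the failure probability, and $\gamma>0$ is arbitrary.*

| bounds | codelists | factor | result |
|---|---|---|---|
| direct, exact | expression trees | $\mathcal O(\log N)$ | Thm. 4.3 |
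| direct, accuracy $\varepsilon$ | all | $\mathcal O(\varepsilon^{-3}\sqrt n\,\log n\,\log(N/\delta))$ | Thm. 4.9 |
| Gershgorin, accuracy $\varepsilon$ | all | $\mathcal O(\varepsilon^{-3}\log n\,\log(n/\delta))$ | Thm. 4.10 |
| either, exact | all | not $\mathcal O(n^{1-\gamma})$, conditionally | Thm. 5.1 |

The randomized results rest on two properties of interval arithmetic. Interval directional derivatives are subadditive in the direction, and the rules of [14] never amplify an error that is measured relative to the width. These properties make a technique from data stream algorithms applicable. Rescaling coordinates by heavy-tailed random numbers is the *precision sampling* of Andoni, Krauthgamer and Onak [5], which builds on [8]. Sketches for sums of norms appear in [4], and the exponent $1/2$ is known from cascaded norms [9]. We prove the variant we need, since our maps are nonlinear and we must also estimate interval inner products.

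Section 3 recalls the direct method. The algorithms are derived in Sect. 4 and the lower bounds in Sect. 5. Section 6 concludes.

## 2. Notation and Preliminaries

For intervals $[a]=[\underline a,\overline a]$ and $[b]$, and for $\varepsilon\ge0$, we write

$$
|[a]|=\max\{|\underline a|,|\overline a|\},\qquad w([a])=\overline a-\underline a,\qquad \operatorname{dist}([a],[b])=\max\{|\underline a-\underline b|,|\overline a-\overline b|\},
$$

$$
\operatorname{infl}_\varepsilon[a]=[a]+\varepsilon\,w([a])\,[-1,1].
$$

Interval sums and products are associative, commutative, and monotone with respect to inclusion. Moreover [12],

$$
[c]([a]+[b])\subseteq[c][a]+[c][b],\qquad |[c][a]|=|[c]|\,|[a]|,\qquad w([c][a])\ge|[c]|\,w([a]).\tag{2.1}
$$

Real arithmetic operations, comparisons, elementary functions, and draws of uniform random numbers have unit cost. Rounding is ignored. As in [14], work that depends only on the codelist is done once, when the code is generated, and is not counted. For our algorithms this work is of order $\mathcal O(n)\,N$.

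The $l$-th unit vector is $e_l$. Throughout, $n\ge2$, $N\ge2$, $0<\varepsilon\le1$, and $0<\delta\le1/2$.

## 3. Direct computation of eigenvalue bounds

We restate the method of [14] in the form needed below. A *codelist* consists of the lines $y_k=x_k$ for $k\le n$, followed by $N$ lines $y_k=\Phi_k(y_i)$ or $y_k=\Phi_k(y_i,y_j)$ with $i,j<k$. The last line is $\varphi$. The linear operations are `add`, `addC` and `mulByC`. The nonlinear ones are `mul`, `powNat`, `oneOver`, `sqrt`, `exp` and `ln`. We assume that all interval operations are defined on $\mathcal B$. We also assume that every line but the last is used later, so that $n\le N+1$.

Interval arithmetic yields enclosures $[y_k]$ with $\mathcal O(N)$ operations. The interval gradients are $[\nabla y_k]=e_k$ for $k\le n$, and otherwise

$$
[\nabla y_k]=[c_k]\,[\nabla y_i]+[c_k']\,[\nabla y_j].\tag{3.1}
$$

The intervals $[c_k]$ and $[c'_k]$ enclose the partial derivatives of $\Phi_k$ and are computed from the value enclosures. The second term is absent in unary lines.

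Let $\mathcal D_k=\{k\}$ for $k\le n$, and otherwise let $\mathcal D_k$ be the union of the sets of the operands. This is the set $\mathcal I_k^c$ of [14]. The components of $[\nabla y_k]$ outside $\mathcal D_k$ vanish. Put

$$
\sigma_k=\sum_{l=1}^n|[\nabla y_k]_l|^2,\qquad\text{and, for a product }y_k=y_iy_j,\qquad[\pi_k]=\sum_{l=1}^n[\nabla y_i]_l\,[\nabla y_j]_l .
$$

Every nonlinear line contributes a *curvature term* $[\Lambda_k]$, called $\Lambda_s$ or $\Lambda_t$ in [14]. Let $\mathcal K$ be the set of nonlinear lines with $|\mathcal D_k|\ge2$. For $k\in\mathcal K$,

$$
[\Lambda_k]=\begin{cases}[0,\sigma_i]&\text{if line }k\text{ is unary},\\ [\pi_k]+\sqrt{\sigma_i\sigma_j}\,[-1,1]&\text{if line }k\text{ is a product}.\end{cases}\tag{3.2}
$$

If $\mathcal D_k=\{l\}$, the curvature term is $[\nabla y_i]_l^2$ or $2[\nabla y_i]_l[\nabla y_j]_l$, respectively.

The method sets $[\lambda^\dagger_k]=[0,0]$ for $k\le n$. Every further $[\lambda_k^\dagger]$ is given by a rule from the table in the appendix of [14], and the choice of the rule depends only on the codelist. We need only the common form of these rules. Each is an expression of bounded size in $[\lambda_i^\dagger]$, $[\lambda_j^\dagger]$, $[\Lambda_k]$ and $[0,0]$, built from three operations:

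- **(R1)** the sum of two intervals;
- **(R2)** the product with an interval determined by constants and value enclosures;
- **(R3)** the operation
$$
[\Lambda_\star([a],[b],[c])]=\left[\lambda_{\min}\begin{pmatrix}\underline a&|[c]|\\|[c]|&\underline b\end{pmatrix},\ \lambda_{\max}\begin{pmatrix}\overline a&|[c]|\\|[c]|&\overline b\end{pmatrix}\right].
$$

In (R3), either $[c]=[0,0]$, which gives the hull of $[a]$ and $[b]$, or $[c]=[\nabla y_i]_l[\nabla y_j]_{l'}$ with $\mathcal D_i=\{l\}$ and $\mathcal D_j=\{l'\}$. Depending on the codelist, the result $[\lambda_\varphi]$ is $[\lambda^\dagger_{n+N}]$, or $[0,0]$, or the hull of both.

**Theorem 3.1** (validity of the direct method [14, Prop. 4.17]). *For every $x\in\mathcal B$, all eigenvalues of $\nabla^2\varphi(x)$ lie in $[\lambda_\varphi]$.*

## 4. Faster computation of eigenvalue bounds

The direct method computes $n$ gradient components per line, but (3.2) uses only a few sums of them. These sums can be much cheaper than the components.

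**Example 1** (product of $n$ variables). Let $\varphi(x)=x_1\cdots x_n$ be evaluated from left to right. The interval gradients have about $n^2/2$ nontrivial components in total. Each line $y_k=y_ix_l$ satisfies $[\pi_k]=[0,0]$ and $\sigma_k=|[x_l]|^2\sigma_i+|[y_i]|^2$. Hence $\mathcal O(n)$ operations suffice.

After a preparation in Sect. 4.1, we extend this observation to all expression trees in Sect. 4.2. Arbitrary codelists are treated in Sects. 4.3–4.6.

### 4.1. Interval sweeps

The *sweep* with *seed* $v\in\mathbb R^n$ computes the intervals

$$
T_k(v)=[v_k,v_k]\quad(k\le n),\qquad T_k(v)=[c_k]\,T_i(v)+[c'_k]\,T_j(v)\quad(k>n)
$$

with $\mathcal O(N)$ operations. Clearly $T_k(e_l)=[\nabla y_k]_l$, and $T_k(v)$ depends only on the $v_l$ with $l\in\mathcal D_k$.

In particular, the single sweep with $v=(1,\dots,1)$ gives the interval gradients of all lines with $|\mathcal D_k|=1$. Therefore *$[\lambda_\varphi]$ can be computed with $\mathcal O(N)$ operations once the terms $[\Lambda_k]$, $k\in\mathcal K$, are known.*

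Let $\mathcal X$ denote either the set of intervals or the set of pairs of intervals. For pairs, $|\cdot|$ and $\operatorname{dist}$ are the maxima over the two components.

**Definition 4.1** (admissible map). A map $T:\mathbb R^n\to\mathcal X$ is *admissible* if

$$
T(sv)=s\,T(v)\qquad\text{and}\qquad\operatorname{dist}(T(u+v),T(u))\le|T(v)|
$$

for all $u,v\in\mathbb R^n$ and $s\ge0$. We write $S_p(T)=\left(\sum_l|T(e_l)|^p\right)^{1/p}$.

An admissible map satisfies $|T(u+v)|\le|T(u)|+|T(v)|$. Positive multiples of admissible maps are admissible, and so are pairs of interval-valued admissible maps.

**Lemma 4.2** (admissibility of sweeps). *Every $T_k$ is admissible.*

*Proof.* Induction on $k$ gives $T_k(sv)=sT_k(v)$ for all real $s$. By the first relation in (2.1), it also gives $T_k(u+v)\subseteq T_k(u)+T_k(v)$. With $t=|T_k(v)|=|T_k(-v)|$, we obtain

$$
T_k(u+v)\subseteq T_k(u)+[-t,t]\qquad\text{and}\qquad T_k(u)\subseteq T_k(u+v)+[-t,t].
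$$

Corresponding endpoints thus differ by at most $t$. ∎

### 4.2. Exact bounds for expression trees

Let $u_k$ be the number of times that line $k$ occurs as an operand. We call a line $k>n$ *shared* if $u_k\ge2$. A codelist without shared lines is an *expression tree*. Its variables may occur any number of times.

**Theorem 4.3** (exact evaluation). *Let $M=N+\sum_{k\text{ shared}}u_k|\mathcal D_k|$. Then $[\nabla\varphi]$ and $[\lambda_\varphi]$ can be computed exactly and deterministically with $\mathcal O(M\log N)$ operations. For expression trees the cost is $\mathcal O(N\log N)$.*

*Proof.* Form a forest whose inner nodes are the lines $k>n$. The children of a line are its operands, except that each occurrence of a variable or of a shared line is replaced by a new leaf that is a copy of it. The roots are the shared lines and the last line. Label the edges below line $k$ with $[c_k]$ and $[c'_k]$.

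Put $\mathcal C_k=\mathcal D_i\cap\mathcal D_j$ for binary lines and $\mathcal C_k=\emptyset$ for unary lines. Then $|\mathcal D_k|+|\mathcal C_k|$ is the sum of the sizes of the children's sets. Summing over the inner nodes gives

$$
\sum_{k>n}|\mathcal C_k|+\sum_{k\text{ root}}|\mathcal D_k|=\sum_{k\text{ leaf}}|\mathcal D_k|\le2M.\tag{4.1}
$$

We say that a leaf *stores* all its components, and that an inner node $k$ stores the components $l\in\mathcal C_k$. If $l\in\mathcal D_i$ and node $i$ does not store $l$, then exactly one child has $l$ in its set. Descending in this way, we reach a node $a$ that stores $l$. This node depends only on the codelist. By (3.1) and associativity, $[\nabla y_i]_l$ equals $[\nabla y_a]_l$ times the product of the labels on the path from $a$ to $i$.

Such path products are a classical subject [16], and repeated doubling suffices here. For every node, tabulate the products over the upward paths of lengths $1,2,4,\dots$. This takes $\mathcal O(N\log N)$ operations. Any component can then be retrieved with $\mathcal O(\log N)$ operations.

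Now process the lines in order, starting from $\sigma_k=1$ for $k\le n$. A unary line has $\sigma_k=|[c_k]|^2\sigma_i$. At a binary line, retrieve $[\nabla y_i]_l$ and $[\nabla y_j]_l$ for all $l\in\mathcal C_k$ and compute $[\nabla y_k]_l$. Only these components contribute to $[\pi_k]$. By the second relation in (2.1),

$$
\sigma_k=|[c_k]|^2\sigma_i+|[c_k']|^2\sigma_j+\sum_{l\in\mathcal C_k}\Big(|[\nabla y_k]_l|^2-|[c_k][\nabla y_i]_l|^2-|[c_k'][\nabla y_j]_l|^2\Big).
$$

At a root, retrieve all components in $\mathcal D_k$, which makes them available to its copies. By (4.1), there are at most $4M$ retrievals in total. All terms (3.2) are now known, and the claim follows from Sect. 4.1. ∎

### 4.3. Propagation of errors

For arbitrary codelists we will only approximate the curvature terms. The next lemma shows that the errors do not compound, however deep the codelist is.

**Lemma 4.4** (no amplification). *Let $[\Lambda_k]\subseteq[\tilde\Lambda_k]\subseteq\operatorname{infl}_\varepsilon[\Lambda_k]$ for all $k\in\mathcal K$. Let $[\tilde\lambda_\varphi]$ result from the direct method with $[\tilde\Lambda_k]$ in place of $[\Lambda_k]$. Then*

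$$
[\lambda_\varphi]\subseteq[\tilde\lambda_\varphi]\subseteq\operatorname{infl}_\varepsilon[\lambda_\varphi].\tag{4.2}
$$

*Proof.* The operations (R1)–(R3) are monotone with respect to inclusion, which gives the first inclusion. For the second, it suffices by induction to show that each operation maps inflated arguments into the inflated result.

For (R1), widths add, so $\operatorname{infl}_\varepsilon[a]+\operatorname{infl}_\varepsilon[b]=\operatorname{infl}_\varepsilon([a]+[b])$.

For (R2), the factor $[c]$ is unaffected by the replacement, and (2.1) yields

$$
[c]\operatorname{infl}_\varepsilon[a]\subseteq[c][a]+\varepsilon\,|[c]|\,w([a])\,[-1,1]\subseteq\operatorname{infl}_\varepsilon([c][a]).
$$

For (R3), $[c]$ is again unaffected. The diagonal entries of the two matrices change by at most $\varepsilon\max\{w([a]),w([b])\}$, and hence so do their eigenvalues. The interval $[\Lambda_\star([a],[b],[c])]$ contains $[a]$ and $[b]$, so this change is at most $\varepsilon$ times its width. ∎

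### 4.4. Estimates from random sweeps

If $\mathcal B$ is a point, then $T_k$ is linear, and $\sigma_k$ is the mean of $|T_k(v)|^2$ over random sign vectors $v$ [3]. This estimate fails on hyperrectangles.

**Example 2** (failure of random signs). Let $g=zx_1+\dots+zx_r$ with $z\in[-1,1]$ and $x_l\in[0,0]$. If $v_l$ is the seed component of $x_l$, the sweep gives $T_g(v)=(|v_1|+\dots+|v_r|)\,[-1,1]$. Thus $\sigma_g=r$, whereas $|T_g(v)|^2=r^2$ for every sign vector $v$.

We use sparse seeds with heavy tails instead. A large value of $|T(v)|$ is then typically caused by one component of $v$, and admissibility limits the influence of the others. The next three lemmas share the following assumptions.

**Conditions 4.5.** Let $p\in\{1,2\}$, $m\ge1$, $0<\theta\le1/20$, and $0<\eta<1$. Set

$$
\rho=\frac{\theta}{120\,m^{1-1/p}\ln(em)},\qquad q=\left\lceil\frac{5\ln(2/\eta)}{\rho\,\theta^2}\right\rceil .
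$$

The random seed $\xi\in\mathbb R^n$ has independent components. Each equals $0$ with probability $1-\rho$, and otherwise equals $U^{-1/p}$ with $U$ uniform on $(0,1)$. Thus $\mathbb P(\xi_l\ge s)=\rho s^{-p}$ for $s\ge1$. The seeds $\xi^1,\dots,\xi^q$ are independent copies of $\xi$. The map $T:\mathbb R^n\to\mathcal X$ is admissible, and $|T(e_l)|\ne0$ for at most $m$ indices $l$.

**Lemma 4.6** (approximate additivity). *Assume Conds. 4.5 hold and $S_p(T)\le1$. Let $\psi:\mathcal X\to[-1,1]$ be $1$-Lipschitz with $\psi(Y)=0$ for $|Y|\le1$. Then*

$$
\Big|\,\mathbb E\,\psi(T(\xi))-\sum_{l=1}^n\mathbb E\,\psi(\xi_l\,T(e_l))\Big|\le\theta\rho .
$$

*Proof.* Put $f_l=|T(e_l)|\le1$ and $\zeta_l=\min\{\xi_lf_l,1\}$. Let $\mu_1=\sum_l\mathbb E\zeta_l$ and $\mu_2=\sum_l\mathbb E\zeta_l^2$. We have $\mathbb P(\zeta_l>z)\le\rho\min\{1,(f_l/z)^p\}$ for $0<z<1$. For both values of $p$, integrating this tail bound gives

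$$
\mathbb E\,\zeta_l^{\,p}\le\rho\,f_l^p\ln(e/f_l^p),\qquad\mathbb E\,\zeta_l^{\,3-p}\le2\rho f_l ,
$$

where the first bound is read as $0$ if $f_l=0$. The function $t\ln(e/t)$ is concave and increasing on $[0,1]$, so $\mu_p\le\rho\ln(em)$. Hölder's inequality gives $\mu_{3-p}\le2\rho\,m^{1-1/p}$. Consequently,

$$
\mu_1\le1/4\qquad\text{and}\qquad60\,\mu_1\mu_2\le\theta\rho.\tag{4.3}
$$

For $u,v\in\mathbb R^n$, let $\Delta(u,v)=\psi(T(u+v))-\psi(T(u))-\psi(T(v))$. We always have $|\Delta|\le3$. If $|T(v)|\le1$, the last term vanishes, and admissibility gives $|\Delta|\le|T(v)|$. By symmetry,

$$
|\Delta(u,v)|\le3\min\{1,|T(u)|,|T(v)|\}.
$$

Moreover, $\Delta(u,v)=0$ if $|T(u)|$ and $|T(v)|$ are both less than $1/2$.

Let $\Delta_l=\Delta(u,v)$ for $u=\sum_{r<l}\xi_re_r$ and $v=\xi_le_l$, and let $Z_l=\sum_{r<l}\zeta_r$. Since $\min\{1,|T(u)|\}\le Z_l$ and $\min\{1,|T(v)|\}=\zeta_l$, we obtain

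$$
|\Delta_l|\le3\,\zeta_l\,\mathbf 1\{Z_l\ge\tfrac12\}+3\,Z_l\,\mathbf 1\{\zeta_l\ge\tfrac12\}.
$$

The variables $Z_l$ and $\zeta_l$ are independent. Since $\mathbb EZ_l\le\mu_1\le1/4$ and $\operatorname{Var}Z_l\le\mu_2$, Chebyshev's inequality gives $\mathbb P(Z_l\ge\frac12)\le16\mu_2$. Also $\mathbb P(\zeta_l\ge\frac12)\le4\,\mathbb E\zeta_l^2$. Hence

$$
\sum_l\mathbb E|\Delta_l|\le48\,\mu_1\mu_2+12\,\mu_1\mu_2 .
$$

The sum of the $\Delta_l$ telescopes to $\psi(T(\xi))-\sum_l\psi(\xi_lT(e_l))$, so (4.3) proves the claim. ∎

Lemma 4.6 requires a normalized map. A suitable scale can be read off from the sweeps.

**Lemma 4.7** (estimate of the scale). *Assume Conds. 4.5 hold. Let $\tau$ be the $\lceil0.15\,\rho q\rceil$-th largest of the numbers $|T(\xi^1)|,\dots,|T(\xi^q)|$. Then $S_p(T)\le\tau\le40\,S_p(T)$ with probability at least $1-\eta$.*

*Proof.* Let $S=S_p(T)$. If $S=0$, then $|T(\xi)|=0$ and $\tau=0$. Otherwise let $\psi(Y)=\min\{1,\max\{0,|Y|-1\}\}$. This function lies between the indicators of $|Y|\ge2$ and $|Y|>1$. Applying Lem. 4.6 to $T/S$ and to $T/(20S)$ yields

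$$
\mathbb P(|T(\xi)|>S)\ge\rho\,(2^{-p}-\theta)\ge0.2\rho,\qquad
\mathbb P(|T(\xi)|\ge40S)\le\rho\,(20^{-p}+\theta)\le0.1\rho .
$$

By Chernoff's bounds, at least $0.15\rho q$ samples exceed $S$ and fewer than $0.15\rho q$ reach $40S$, except with probability at most $2e^{-\rho q/160}\le\eta$. ∎

**Lemma 4.8** (estimate of a homogeneous sum). *Assume Conds. 4.5 hold and $S_p(T)\le1$. Let $Q:\mathcal X\to\mathbb R$ satisfy $Q(sY)=s^pQ(Y)$ for $s\ge0$, and let $Q$ be $6$-Lipschitz on $\{|Y|\le3\}$. Put $\chi(t)=t\max\{0,1-|t-2|\}$ and*

$$
\hat Q=\frac1{p\rho q}\sum_{r=1}^qQ(T(\xi^r))\,\chi(|T(\xi^r)|).
$$

*Then $|\hat Q-\sum_lQ(T(e_l))|\le132\,\theta$ with probability at least $1-\eta$.*

*Proof.* The function $\chi$ is supported on $[1,3]$, bounded by $2$, and $3$-Lipschitz. Also $|Q|\le18$ on $\{|Y|\le3\}$. Therefore $\psi(Y)=Q(Y)\chi(|Y|)/66$ and $|\psi|$ both satisfy the assumptions of Lem. 4.6. For $0<|Y|\le1$,

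$$
66\,\mathbb E\,\psi(\xi_lY)=\rho\int_1^\infty s^pQ(Y)\,\chi(s|Y|)\,p\,s^{-p-1}\,ds=p\rho\,Q(Y)\int_1^3\frac{\chi(t)}t\,dt=p\rho\,Q(Y).
$$

Both sides vanish if $|Y|=0$. Lemma 4.6 thus gives

$$
\Big|\,\mathbb E\,\psi(T(\xi))-\frac{p\rho}{66}\sum_lQ(T(e_l))\Big|\le\theta\rho .
$$

The same lemma, applied to $|\psi|$, gives

$$
\mathbb E\,\psi(T(\xi))^2\le\mathbb E\,|\psi(T(\xi))|\le\sum_l\mathbb P(\xi_l|T(e_l)|>1)+\theta\rho\le2\rho .
$$

By Bernstein's inequality, the mean of the $q$ values $\psi(T(\xi^r))$ is within $\theta\rho$ of its expectation, except with probability at most $2e^{-q\rho\theta^2/5}\le\eta$. Since $\hat Q$ is $66/(p\rho)$ times this mean, the claim follows. ∎

### 4.5. Eigenvalue bounds for arbitrary codelists

We now combine Sects. 4.3 and 4.4. The saving arises because one sweep supplies a sample for all lines at once.

Let $m=\max_{k\in\mathcal K}|\mathcal D_k|\le n$. We may assume $\mathcal K\neq\emptyset$, since otherwise Sect. 4.1 gives $[\lambda_\varphi]$ exactly. Put $\nu=\varepsilon/10$, and use Conds. 4.5 with

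$$
p=2,\qquad\theta=\frac{\nu}{132\cdot80^2},\qquad\eta=\frac{\delta}{6N}.
$$

In a unary line we let $j=i$.

**Theorem 4.9** (algorithm for arbitrary codelists). *For every codelist and every $\mathcal B$, the following algorithm uses*

$$
\mathcal O\big(\varepsilon^{-3}\sqrt m\,\log m\,\log(N/\delta)\big)\,N
$$

*operations. With probability at least $1-\delta$, its result satisfies (4.2) and therefore solves (1.1).*

1. *Compute all $[y_k]$, $[c_k]$, $[c'_k]$ and the sweep with seed $(1,\dots,1)$.*
2. *Carry out $q$ random sweeps. For every operand $i$ of a line in $\mathcal K$, compute the number $\tau_i$ of Lem. 4.7 for the map $T_i$.*
3. *Carry out $q$ new random sweeps. For every $k\in\mathcal K$ with $\tau_i\tau_j\ne0$, apply the estimator of Lem. 4.8 to $T=\big(T_i/(2\tau_i),\,T_j/(2\tau_j)\big)$. Take for $Q([a],[b])$ the functions $|[a]|^2$ and $|[b]|^2$ and the lower and upper endpoints of $[a][b]$. Multiply the four results by $4\tau_i^2$, $4\tau_j^2$, $4\tau_i\tau_j$, $4\tau_i\tau_j$, and call them $\hat\sigma_i,\hat\sigma_j,\hat\pi_-,\hat\pi_+$.*
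4. *Set $[\tilde\Lambda_k]=[0,0]$ if $\tau_i\tau_j=0$. Otherwise let $\tilde\beta=\sqrt{\hat\sigma_i\hat\sigma_j}/(1-\nu)$ and*
$$
[\tilde\Lambda_k]=\begin{cases}[0,\tilde\beta]&\text{if line }k\text{ is unary},\\ [\hat\pi_-,\hat\pi_+]+(1+\nu)\,\tilde\beta\,[-1,1]&\text{if line }k\text{ is a product}.\end{cases}
$$
5. *Evaluate the rules of the direct method with these curvature terms.*

*Proof.* There are $2q+1$ sweeps. With linear-time selection in step 2, all other work takes $\mathcal O(q)$ operations per line. This gives the stated cost.

We have $S_2(T_i)=\sqrt{\sigma_i}$. By Lems. 4.2 and 4.7, all numbers from step 2 satisfy $\sqrt{\sigma_i}\le\tau_i\le40\sqrt{\sigma_i}$, except with probability at most $2N\eta$. Fix such an outcome. The seeds of step 3 are independent of it.

Let $k\in\mathcal K$ and $\beta=\sqrt{\sigma_i\sigma_j}$. If $\tau_i\tau_j=0$, then an operand has interval gradient zero, so $[\Lambda_k]=[0,0]$. Otherwise the map $T$ of step 3 is admissible, satisfies $S_2(T)\le1$, and vanishes at $e_l$ for $l\notin\mathcal D_k$. The four functions $Q$ are maxima or minima of products of two endpoints, so Lem. 4.8 applies to them. By the choice of $\theta$,

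$$
|\hat\sigma_i-\sigma_i|\le\nu\sigma_i,\qquad|\hat\sigma_j-\sigma_j|\le\nu\sigma_j,\qquad\operatorname{dist}([\hat\pi_-,\hat\pi_+],[\pi_k])\le\nu\beta ,
$$

where the last estimate concerns products only. These estimates hold for all $k\in\mathcal K$, except with probability at most $4N\eta$.

It follows that $\beta\le\tilde\beta\le(1+3\nu)\beta$, and hence $[\Lambda_k]\subseteq[\tilde\Lambda_k]$. In a unary line, the endpoints move by at most $3\nu\beta$. In a product, they move by at most

$$
\nu\beta+\big((1+\nu)(1+3\nu)-1\big)\beta\le6\nu\beta .
$$

In both cases $w([\Lambda_k])\ge\beta$, so $[\tilde\Lambda_k]\subseteq\operatorname{infl}_\varepsilon[\Lambda_k]$. Lemma 4.4 and Thm. 3.1 complete the proof. ∎

The cost does not depend on the depth of the codelist, the size of its constants, or the width of $\mathcal B$. If the direct method proves convexity with $\underline\lambda_\varphi\ge\varepsilon\overline\lambda_\varphi>0$, then (4.2) shows that the lower endpoint of $[\tilde\lambda_\varphi]$ is still nonnegative.

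### 4.6. Gershgorin's bounds without the interval Hessian

Gershgorin's criterion involves sums of magnitudes rather than sums of squares. The case $p=1$ of Sect. 4.4 therefore applies, and no power of $n$ remains.

The backward mode produces a codelist of length $\mathcal O(N)$ in which certain lines $k_1,\dots,k_n$ are the partial derivatives of $\varphi$ [6]. The interval gradients of these lines form the interval Hessian $[H_{il}]=T_{k_i}(e_l)$, which we do not symmetrize. For $x\in\mathcal B$, every eigenvalue of $\nabla^2\varphi(x)$ lies in one of the intervals

$$
[G_i]=[H_{ii}]+\Gamma_i\,[-1,1],\qquad\Gamma_i=\sum_{l\ne i}|[H_{il}]| .
$$

**Theorem 4.10** (Gershgorin intervals). *With $\mathcal O(\varepsilon^{-3}\log n\,\log(n/\delta))\,N$ operations, one can compute intervals $[\tilde G_1],\dots,[\tilde G_n]$ such that, with probability at least $1-\delta$,*

$$
[G_i]\subseteq[\tilde G_i]\subseteq[G_i]+\varepsilon\,\Gamma_i\,[-1,1]\qquad\text{for all }i.
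$$

*Proof.* Take $\nu$ and $\theta$ as in Sect. 4.5, and let $p=1$, $m=n$, and $\eta=\delta/(5n)$.

We first estimate the radii. For fixed $i$, the map $T(v)=T_{k_i}(v-v_ie_i)$ is admissible with $S_1(T)=\Gamma_i$. Every sweep with $\xi_i=0$ yields a sample of $T(\xi)$. Selecting these sweeps does not change the distribution, because $T(\xi)$ is independent of $\xi_i$.

Carry out two batches of $2q$ sweeps, common to all $i$. By Hoeffding's inequality, each batch contains at least $q$ seeds with $\xi_i=0$, except with probability at most $e^{-q/4}\le\eta$. The first batch gives $\tau$ by Lem. 4.7. If $\tau=0$, set $\hat\Gamma_i=0$. Otherwise use the second batch in Lem. 4.8, with the map $T/\tau$ and $Q(Y)=|Y|$, and set $\hat\Gamma_i=\tau\hat Q$. Except with probability at most $4\eta$,

$$
|\hat\Gamma_i-\Gamma_i|\le132\cdot40\,\theta\,\Gamma_i\le\nu\Gamma_i .
$$

For the diagonal entries, assign the indices independently and uniformly to $\lceil4/\nu\rceil$ classes, and sweep with the indicator vector of every class. If $v$ is the indicator vector of the class of $i$, then Lem. 4.2 gives

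$$
\operatorname{dist}(T_{k_i}(v),[H_{ii}])\le\sum_{l\ne i}v_l\,|[H_{il}]| .
$$

The right-hand side has mean at most $\nu\Gamma_i/4$. It is therefore at most $\nu\Gamma_i$ with probability at least $3/4$. Repeat this $\mathcal O(\log(1/\eta))$ times and take medians of the endpoints. The resulting interval $[\hat H_{ii}]$ is within distance $\nu\Gamma_i$ of $[H_{ii}]$, except with probability at most $\eta$.

Finally, set

$$
[\tilde G_i]=[\hat H_{ii}]+\frac{1+\nu}{1-\nu}\,\hat\Gamma_i\,[-1,1].
$$

This interval contains $[G_i]$ and exceeds it by at most $5\nu\Gamma_i$ at either end. A union bound over $i$ completes the proof. ∎

Replacing $T_{k_i}(v)$ by $T_{k_i}(d_1v_1,\dots,d_nv_n)/d_i$, with given $d_l>0$, yields the same result for the scaled Gershgorin criterion of $\alpha$BB [2, 7].

## 5. Lower bounds

### 5.1. Exact evaluation

In the Orthogonal Vectors problem, two lists of $L$ vectors in $\{0,1\}^d$ are given. The question is whether some vector of the first list is orthogonal to some vector of the second. The *Orthogonal Vectors hypothesis* states that, for every $\gamma'>0$, no randomized word RAM algorithm decides this in time $L^{2-\gamma'}d^{\mathcal O(1)}$. It follows from the randomized Strong Exponential Time Hypothesis [17].

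**Theorem 5.1** (hardness of exact evaluation). *Assume the Orthogonal Vectors hypothesis and let $0<\gamma\le1$. No randomized word RAM algorithm computes $[\lambda_\varphi]$ exactly in time $\mathcal O(n^{1-\gamma})\,N$, even after polynomial-time preprocessing of the codelist. This holds already for codelists of sums and products, with input and output endpoints that are integers of $\mathcal O(\log N)$ bits. The same is true for the list $[G_1],\dots,[G_n]$.*

*Proof.* Given $a_1,\dots,a_r,b_1,\dots,b_r\in\{0,1\}^d$, define vectors in $\mathbb Z^{d+1}$ by

$$
A_l=(2a_l,-1),\qquad B_u=(b_u,1),\qquad B_0=(0,\dots,0,-1),
$$

and let $h_{ul}=B_u^TA_l$. Then $h_{0l}=1$. For $u\ge1$, the number $h_{ul}=2b_u^Ta_l-1$ is negative exactly if $b_u^Ta_l=0$. An orthogonal pair therefore exists if and only if

$$
\sigma:=\sum_{l=1}^r\Big(\sum_{u=0}^r|h_{ul}|\Big)^2>\sum_{l=1}^r\Big(A_l^T\sum_{u=0}^rB_u\Big)^2 .\tag{5.1}
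$$

The right-hand side can be computed in time $\mathcal O(rd)$.

Treat $x_1,\dots,x_r$, $z$, and all entries of the $A_l$ and $B_u$ as variables of the codelist

$$
s_t=\sum_{l=1}^rA_{lt}\,x_l\quad(1\le t\le d+1),\qquad g=\sum_{u=0}^rz\Big(\sum_{t=1}^{d+1}B_{ut}\,s_t\Big),\qquad\varphi=g\cdot g .
$$

This codelist depends only on $r$ and $d$, and $n,N=\mathcal O(rd)$. Let $\mathcal B$ fix the $A_l$ and $B_u$ at their values, fix all $x_l$ at $0$, and allow $z\in[-1,1]$.

Every line $k>n$ then has $[y_k]=[0,0]$. The component of $[\nabla g]$ for $x_l$ is $\sum_u|h_{ul}|\,[-1,1]$, and all other components vanish. The last line thus has curvature term $[-2\sigma,2\sigma]$. In the product rules of [14], the eigenvalue bounds of each operand are multiplied by the value enclosure of the other, which is $[g]=[0,0]$. Hence $[\lambda_\varphi]=[-2\sigma,2\sigma]$, and this decides (5.1).

For the Gershgorin intervals, take $\varphi=\sum_ts_t\sum_uB_{ut}x'_u$ with new variables $x'_u$ fixed at $0$. Now $\mathcal B$ is a point, so the interval Hessian is the exact Hessian. The radius in the row of $x_l$ is $\sum_u|h_{ul}|$, and the radii again decide (5.1).

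Suppose an algorithm as in the statement exists, with preprocessing time $\mathcal O(N^c)$ for some $c\ge1$. Split two lists of length $L$ into blocks of length $r=\lceil L^{1/c}\rceil$, repeating vectors if necessary. All pairs of blocks use the same codelist. With $\mathcal O(\log L)$ repetitions to reduce the error probability, the total time is

$$
\mathcal O\big((rd)^c+(L/r)^2(rd)^{2-\gamma}\big)\log L=L^{2-\gamma/c}\,d^{\mathcal O(1)}\,\mathcal O(\log L).
$$

This contradicts the hypothesis. ∎

The first codelist in this proof has only $d+2$ shared lines. A small number of common subexpressions thus already separates the general case from that of expression trees.

### 5.2. The number of sweeps

In a unary line, the algorithm of Thm. 4.9 estimates $\sigma_i$ from values of $T_i$ alone. For estimators of this kind, both the square root and the randomization are necessary. This remains true if any valid bound on the gradient is accepted in place of $\sigma_i$.

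**Proposition 5.2** (optimality of the square root). *Let $n\ge3$ and $K\ge1$. Consider a procedure whose only access to the codelist consists of the values $T_i(v)$ of one line at $q$ adaptively chosen seeds. Suppose that, for every codelist and every $\mathcal B$, it returns with probability at least $2/3$ a number $\tilde\sigma$ with*

$$
\max_{x\in\mathcal B}\|\nabla y_i(x)\|_2^2\le\tilde\sigma\le K\sigma_i .
$$

*Then $q\ge\frac16\sqrt{(n-2)/K}$. If the procedure is deterministic, then $q\ge n$.*

*Proof.* Let $r=n-2$ and $R=2\sqrt{Kr}$. Take $g$ and its hyperrectangle from Exmp. 2, and add a variable $z'\in[0,1]$. Consider the functions

$$
y^{(0)}=z'g,\qquad y^{(l)}=z'\,(g-Rx_l)+Rx_l\quad(1\le l\le r),
$$

evaluated as written. The sweep of $y^{(0)}$ is $T_g(v)$. The sweep of $y^{(l)}$ is $[0,1]\,(T_g(v)-Rv_l)+Rv_l$, which is the hull of $T_g(v)$ and the point $Rv_l$. The two differ only if $R|v_l|>|v_1|+\dots+|v_r|$. For any seed, fewer than $R$ indices $l$ satisfy this inequality.

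Fix the random choices of the procedure and run it on $y^{(0)}$. For all but at most $qR$ indices $l$, the run on $y^{(l)}$ is identical. A correct answer for $y^{(0)}$ is at most $Kr$. A correct answer for $y^{(l)}$ is at least $R^2=4Kr$, since the gradient at $z'=0$ is $Re_l$. Averaging over $l$ and the random choices gives $qR/r\ge1/3$, which is the first claim.

Now let the procedure be deterministic, with $q<n$. Run it on $y=a^Tx$ with $a=0$, where it must return $0$. Choose $a\ne0$ orthogonal to all seeds of this run. The sweeps are unchanged, but the answer $0$ is now wrong. ∎

## 6. Conclusion

The factor $n$ in the cost of Hessian spectral bounds can be reduced for every codelist, provided that a small loss of accuracy and a small failure probability are accepted. Up to logarithms, it drops to $\sqrt n$ for the direct method of [14] and disappears for Gershgorin's criterion. For expression trees, the direct method can be evaluated in nearly linear time with no loss at all. For general codelists, the Orthogonal Vectors hypothesis excludes any polynomial saving in exact evaluation.

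Theorems 4.9 and 4.10 are asymptotic results. Their constants are large and were not optimized, and we claim no practical gain for moderate $n$. Their output may be invalid with probability $\delta$, whereas Thm. 4.3 always returns valid bounds. Proposition 5.2 concerns only estimators that see the sweeps of a single line. It remains open whether an algorithm with full access to the codelist can approximate the direct method with a polylogarithmic factor.
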